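\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=black]{hyperref}

\title[Strong convergence for Gibbs random permutations]
{Centered moments and strong convergence for Gibbs random permutations
with diffuse expanding weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tp}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ho}{\mathcal{H}_0}

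\begin{document}

\begin{abstract}
We study random permutations of $N$ points with law proportional to
$\prod_x P_{x,g(x)}$, where $P$ is doubly stochastic. We assume that the largest
entry $\mu$ and the singular value gap $\gamma$ of $P$ satisfy
$N\mu^2\gamma^{-4}\le N^{-\varepsilon}$. No symmetry and no bound on the rank are
required. We prove that the fast decay of centered moments of fixed order, known
for uniform permutations, persists under this assumption. We deduce a strong
convergence theorem for a fixed number of independent such permutations: on the
orthogonal complement of the constants, the norm of any fixed polynomial is
asymptotically equal, in probability, to its norm in the free unitary dilation
of the matrices $P$. This theorem can fail when $\mu\asymp N^{-1/2}$. As an
application, we determine the asymptotic second eigenvalue of a union of $d$
uniform perfect matchings of any regular bipartite spectral expander of degree at
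least $N^{1/2+\varepsilon}$. The union is almost Ramanujan exactly when the
normalized second singular value of the host graph is at most $1/\sqrt{d-1}+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

A few independent uniform permutations are enough to build a nearly optimal
expander. This is Friedman's theorem \cite{F08}, of which Bordenave \cite{B20}
gave a second proof. Bordenave and Collins \cite{BC19} showed that it is one
instance of \emph{strong convergence}: once the constant vector is removed, the
norm of every polynomial in the permutation matrices tends to the norm of the
same polynomial in the regular representation of the free group.

These proofs, like the polynomial method of \cite{CGTvH}, start from exact
formulas for the uniform measure. In \cite{B20,BC19}, the formulas serve to show
that products of centered entries have a very small expectation. Collins and
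Nagatsu \cite{CN25} explained this decay through a centered Weingarten calculus,
whose basic quantity satisfies
\begin{equation}\label{eq:kummer}
\E\,\big(g_{11}-\tfrac1N\big)\cdots\big(g_{jj}-\tfrac1N\big)\sim (j-1)!!\,N^{-3j/2}
\qquad (j\text{ even}).
\end{equation}
Thus each centering gains a factor $N^{-1/2}$. Their motivation, pursued in
\cite{CCN26}, was to compare a random permutation matrix with a matrix of
independent Bernoulli entries. Independent entries can be given arbitrary means,
so the comparison suggests a question. Do the fast decay, and strong convergence
with it, depend on the Haar measure at all?

The permutations that correspond to inhomogeneous Bernoulli matrices are the
\emph{Gibbs permutations}, with law
\begin{equation}\label{eq:gibbs}
\Prob(g)=\frac1{\per P}\prod_{x=1}^N P_{x,g(x)},\qquad g\in S_N .
\end{equation}
Here $P$ is a nonnegative matrix with positive permanent. After deleting the
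entries that no permutation can use and rescaling rows and columns \cite{SK67},
we may assume that $P$ is doubly stochastic. Examples include uniform perfect
matchings of a bipartite graph, permutations with restricted positions and
spatial random permutations. The moments of \eqref{eq:gibbs} are ratios of
permanents. In general they have no closed form and no rational dependence on $N$.

Let $\Ho\subset\CC^N$ be the orthogonal complement of the constants, and put
\[
\mu=\max_{x,y}P_{xy},\qquad \gamma=1-\big\|P|_{\Ho}\big\| .
\]
Our standing hypothesis is that, for some fixed $\varepsilon>0$,
\begin{equation}\tag{H}\label{eq:H}
N\mu^2\gamma^{-4}\le N^{-\varepsilon}.
\end{equation}
When the gap is bounded below, it only asks that the entries be polynomially
smaller than $N^{-1/2}$. Our results are the following.

(1) Under \eqref{eq:H}, up to $\log^2N$ entries of $g$ in distinct rows and
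columns have asymptotically the joint moment of independent Bernoulli variables
with means $P_{xy}$ (Theorem \ref{thm:moments}). If a fixed number of them are
centered, each centering gains a power of $N$ (Theorem \ref{thm:centered}). For
$\mu=O(1/N)$ and a gap bounded below, the gain is that of \eqref{eq:kummer}, up to
logarithms.

(2) Our main result is a strong convergence theorem for a fixed number $d$ of
independent Gibbs permutations satisfying \eqref{eq:H} (Theorem \ref{thm:main}).
The norm on $\Ho$ of any fixed polynomial with matrix coefficients differs by
$o(1)$, in probability, from its norm in an explicit unitary dilation of
$(P_1,\dots,P_d)$. If moreover $\|P_i|_{\Ho}\|\le(2d-1)^{-1/2}$ for all $i$, the
limit is the regular representation, as in the uniform case (Corollary
\ref{cor:free}).

(3) The threshold $N^{-1/2}$ in Theorem \ref{thm:main} is sharp. The conclusion
fails for a matrix with $N\mu^2\to1$ and $\gamma\to1$ (Section \ref{sec:failure}).

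(4) Friedman's theorem holds inside a prescribed host graph. Take a $D$-regular
bipartite graph on $N+N$ vertices with $D\ge N^{1/2+\varepsilon}$ and second
singular value $sD$, where $s$ is bounded away from $1$. For fixed $d\ge3$, the
union of $d$ independent uniform perfect matchings has second eigenvalue
$2\sqrt{d-1}+o(1)$ if $s\le1/\sqrt{d-1}$, and $(d-1)s+1/s+o(1)$ otherwise, in
probability (Corollary \ref{cor:host}).

The closest earlier result is due to Bowen \cite{Bow26}. He uses the polynomial
method to prove strong convergence for a block model, in which the vertices are
colored and the numbers of edges between colors are prescribed. His limit is the
sum of the regular representation and a Koopman representation. Because of the
prescribed counts, that model is not literally of the form \eqref{eq:gibbs}; its
counterpart here is a block-constant $P$. We allow kernels of full rank and
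without symmetry, supported on a polynomially small fraction of the entries. For
graphs with independent edges, outliers of the kind seen in (4) were located in
\cite{BLM18,SM22}. The universality theory of \cite{BvH24} needs no symmetry
either, but it requires a number of summands growing with $N$. Concerning (1),
permanents of dense doubly stochastic matrices were studied in \cite{McC14}, and
edge probabilities of perfect matchings in regular robust expanders of linear
degree were determined in \cite{GJ24}.

The main new step is the proof of (1). We compare two minors of the permanent by
expanding each along the line missing from the other, as in Barvinok's work on
zero-free regions \cite{Bar16}. We read this identity as a step of two random
walkers, and show that it contracts whenever they can be coupled. Up to factors
of the mixing time, coupling takes $N\mu$ steps and each step costs an error
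$\mu$, which explains \eqref{eq:H}. The passage from (1) to (2) uses the
tangle-free decomposition of \cite{BLM18,B20} and the non-backtracking operators
of \cite{BC19}. We arrange it so that the gain is needed from only boundedly many
centered factors.

Section \ref{sec:gibbs} fixes the notation and treats ordinary moments, and
Section \ref{sec:centered} treats centered ones. In Section \ref{sec:norms} we
state the strong convergence theorem and estimate the sums over walks that it
requires. Its proof is completed in Section \ref{sec:reduction}. Section
\ref{sec:failure} gives the counterexample at the threshold, and Section
\ref{sec:examples} gives applications.

\section{Gibbs Permutation Matrices}\label{sec:gibbs}

\subsection{Notations}

Throughout, $P$ is doubly stochastic and satisfies \eqref{eq:H}, where we may
assume $\varepsilon\le1/4$. The permutation $g$ has law \eqref{eq:gibbs}, and we
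identify it with the matrix $g_{xy}=\mathbf 1_{g(x)=y}$. The integer $N$ is always
large. Constants may depend on $\varepsilon$ and on quantities declared to be
fixed, but never on $N$ or $P$. Our errors are measured by
\begin{equation}\label{eq:theta}
\theta=(\log N)^4\Big(\sqrt{\mu/\gamma}+N\mu^2/\gamma^2\Big).
\end{equation}
We have $\mu\ge1/N$, and \eqref{eq:H} gives
$\mu\log^4N\le\theta\le N^{-\varepsilon/2}$.

Let $\V$ be the disjoint union of the set of rows and the set of columns, which we
call its two \emph{sides}. We view $P$ as a symmetric Markov kernel on $\V$ that
exchanges the sides, and an entry $e=(x,y)$ as a two-element subset of $\V$. So
entries are disjoint when they lie in distinct rows and columns. The \emph{depth}
of $H\subset\V$ is $|\V\setminus H|$. If $H$ has as many rows as columns, we call
it \emph{balanced} and write $Z(H)$ for the permanent of the corresponding
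submatrix of $P$. For disjoint entries,
\begin{equation}\label{eq:minor}
\E\, g_{e_1}\cdots g_{e_k}=P_{e_1}\cdots P_{e_k}\,
\frac{Z(\V-e_1-\dots-e_k)}{Z(\V)} .
\end{equation}

We call $H$ \emph{odd} if one of its sides, the \emph{long} side, has one more
vertex than the other. For $v,v'$ on the long side, put
\[
\beta_H(v)=Z(H-v),\qquad \psi_H(v,v')=\log\frac{\beta_H(v)}{\beta_H(v')} .
\]
If $v\neq v'$, then $H'=H-v-v'$ is odd with the opposite long side. Expanding
$Z(H-v)$ along $v'$ and $Z(H-v')$ along $v$ gives
\begin{equation}\label{eq:recursion}
\frac{\beta_H(v)}{\beta_H(v')}
=\frac{\sum_{x\in H'}P(v',x)\beta_{H'}(x)}{\sum_{x\in H'}P(v,x)\beta_{H'}(x)} .
\end{equation}
Similarly, if $H$ is balanced and $e=(x,y)\subset H$, then
\begin{equation}\label{eq:ratio}
\frac{Z(H)}{Z(H-e)}=\sum_{y'\in H}P(x,y')\exp\psi_{H-x}(y',y).
\end{equation}
Lemma \ref{lem:crude} will show that all the permanents we use are positive.

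In this section and the next we use the scales
\begin{gather*}
\tau=2\lceil10\gamma^{-1}\log N\rceil,\qquad T=\tau\lceil\log N\rceil,\qquad
L=\tau N\mu,\\
s_*=\tau L\log^2N,\qquad \kappa=Ts_*\mu .
\end{gather*}
Hypothesis \eqref{eq:H} enters through
\begin{equation}\label{eq:small}
\tau\kappa=O(N^{-\varepsilon}\log^7N)=o(1).
\end{equation}
In particular $s_*\mu=o(\gamma)$ and $T\tau N\mu^2\le\kappa=o(1)$.

For $n\ge\tau$, the entries of $P^n(v,\cdot)$ on the appropriate side are
$1/N+O(N^{-20})$. Call a Markov kernel $K$ on $\V$ \emph{admissible} if
$K\le(1+O(\kappa))P$ entrywise. By \eqref{eq:small}, a product of $\tau$ or
$\tau+1$ admissible kernels has entries at most $(1+o(1))/N$. Each of its rows is
therefore within $o(1)$, in total variation, of the uniform law on one side.

\subsection{Moments of Gibbs Permutation Matrices}

\begin{theorem}\label{thm:moments}
Assume \eqref{eq:H}. For disjoint entries $e_1,\dots,e_k$ with $k\le\log^2N$,
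\[
\E\, g_{e_1}\cdots g_{e_k}=(1+O(k\theta))\,P_{e_1}\cdots P_{e_k}.
\]
\end{theorem}

This is a consequence of the following estimate on ratios of minors.

\begin{proposition}\label{prop:ratio}
If $H$ is odd and has depth $s\le s_*/2$, then
\[
\psi_H(v,v')=O(Ts\mu+T\tau N\mu^2).
\]
This is always $O(\kappa)$, and it is $O(\theta)$ when $s\le3\log^2N$.
\end{proposition}

Indeed, the proposition shows that \eqref{eq:ratio} equals $1+O(\theta)$ at depth
at most $2\log^2N$. Theorem \ref{thm:moments} follows by removing the entries one
at a time in \eqref{eq:minor}.

We prove the proposition with three lemmas. The first is a very rough bound,
obtained by the short alternating path argument of \cite{JS89}.

\begin{lemma}\label{lem:crude}
If $H$ is odd and has depth at most $s_*$, then
$0<\beta_H(v)\le N^{3\tau}\beta_H(v')$ for all $v,v'$ on its long side.
\end{lemma}

\begin{proof}
Call an entry \emph{heavy} if it is at least $N^{-2}$. Consider any set of depth
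at most $s_*+1$. Let $A$ be a nonempty subset of one of its sides with
$|A|\le2N/3$, and let $B$ be the set of heavy neighbors of $A$ in it. Let $J$ be
the all-ones matrix. Since $\|P-\gamma J/N\|=1-\gamma$,
\[
(1-(s_*+2)\mu)|A|\le\sum_{x\in A,\,y\in B}P(x,y)
\le\gamma\frac{|A||B|}N+(1-\gamma)\sqrt{|A||B|}.
\]
If $|B|\le(1+\gamma/5)|A|$, the right-hand side is at most
$(1+\gamma/5)(1-\gamma/3)|A|$, which contradicts $s_*\mu=o(\gamma)$. Hence
\begin{equation}\label{eq:expansion}
|B|>(1+\gamma/5)|A| .
\end{equation}
A balanced bipartite graph with at most $N$ vertices per side and no perfect
matching has, on one of its sides, a set of size at most $(N+1)/2$ that violates
Hall's condition. So \eqref{eq:expansion} gives $\beta_H(v)>0$.

Now let $M$ be a perfect matching of $H-v$. On the long side of $H$, draw an arc
$z\to z'$ if $z'\ne v$ and $z$ is a heavy neighbor of the partner of $z'$ in $M$.
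By \eqref{eq:expansion}, the out-balls around $v$ grow by a factor $1+\gamma/5$ at
each step until their size exceeds $2N/3$. The same holds for the in-balls around
$v'$, as long as they avoid $v$. Hence there is a simple path from $v$ to $v'$
with at most $\tau$ arcs. Give each vertex of the path the partner of its
successor. This produces a perfect matching of $H-v'$ whose weight is at least
$N^{-2\tau}$ times that of $M$. Together with the path, for which there are at
most $N^\tau$ choices, it determines $M$.
\end{proof}

Deleting vertices spoils the row and column sums. We repair them by running
Sinkhorn's iteration. For $H$ of depth at most $s_*$, define functions on $\V$ by
\[
\varphi_0=0,\qquad
\varphi_{n+1}(v)=-\log\sum_{x\in H}P(v,x)e^{\varphi_n(x)},\qquad
\varphi_H=\varphi_T .
\]

\begin{lemma}\label{lem:sinkhorn}
Let $H'\subset H$ have depth at most $s_*$, and let $s$ be the depth of $H$. Then
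\[
\|\varphi_H\|_\infty\le2Ts\mu,\qquad
\|\varphi_H-\varphi_{H'}\|_\infty=O(T\mu\,|H\setminus H'|),
\]
and the oscillation of $\varphi_{T+1}-\varphi_T$ on each side is at most $1/N$.
\end{lemma}

\begin{proof}
The iteration map is nonexpansive for the supremum norm, and
$1-s\mu\le P(v,H)\le1$. Hence $\|\varphi_n\|_\infty\le2ns\mu$, which is $O(\kappa)$
for $n\le T+1$. Replacing $H$ by $H'$ then changes each step by
$O(\mu|H\setminus H'|)$, which gives the second bound.

Differentiating along the segment from $\varphi_{n-1}$ to $\varphi_n$ gives
$\varphi_{n+1}-\varphi_n=-K_n(\varphi_n-\varphi_{n-1})$ with $K_n$ admissible. So
every $\tau$ steps multiply the oscillation on each side by $o(1)$. The initial
oscillation is at most $1$, and there are $\lceil\log N\rceil$ such blocks of steps.
\end{proof}

For a kernel $K$, put $p_K(v,v')=\sum_x\min\{K(v,x),K(v',x)\}$.

\begin{lemma}\label{lem:overlap}
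Let $K$ be admissible, and let $X,X'$ be independent $K$-walks started on the same
side. Then
\[
\E\,p_K(X_\tau,X'_\tau)\ge \bar p:=\frac1{4N\mu}.
\]
\end{lemma}

\begin{proof}
Let $\pi,\pi'$ be the laws of $X_{\tau+1},X'_{\tau+1}$. Since $K\le2\mu$, we have
$p_K(v,v')\ge\frac1{2\mu}\sum_xK(v,x)K(v',x)$. By independence and the
Cauchy--Schwarz inequality,
\[
\E\,p_K(X_\tau,X'_\tau)\ge\frac1{2\mu}\sum_x\pi(x)\pi'(x)
\ge\frac1{2N\mu}\Big(\sum_x\min\{\pi(x),\pi'(x)\}\Big)^2 .
\]
The last sum is $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
Let $R_s$ be the largest ratio between two values of $\beta_He^{-\varphi_H}$, over
all odd sets $H$ of depth at most $s$. By Lemmas \ref{lem:crude} and
\ref{lem:sinkhorn}, $R_s\le2N^{3\tau}$ for $s\le s_*$. We claim that
\begin{equation}\label{eq:contraction}
R_s-1\le(1-\bar p/2)(R_{s+2\tau+2}-1)+O(T\tau\mu)
\end{equation}
whenever $s+2\tau+2\le s_*$.

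Fix an odd set $H$ of depth at most $s$. Let $K(v,\cdot)$ be the probability
measure on $H$ proportional to $P(v,\cdot)e^{\varphi_H}$. This kernel is
admissible. For odd $G\subset H$ with $|H\setminus G|\le2\tau+2$, put
\[
\alpha_G=\beta_Ge^{-\varphi_H},\qquad f_G(v,v')=\alpha_G(v)/\alpha_G(v'),
\]
and let $R$ be the maximum of all these functions $f_G$. By Lemma
\ref{lem:sinkhorn},
\begin{equation}\label{eq:RR}
1\le R\le(1+O(T\tau\mu))R_{s+2\tau+2}.
\end{equation}
Suppose that $|H\setminus G|\le2\tau$ and $v\ne v'$, and put $G'=G-v-v'$. By
\eqref{eq:recursion} and the last assertion of Lemma \ref{lem:sinkhorn},
\begin{equation}\label{eq:onestep}
f_G(v,v')\le e^{1/N}\,
\frac{\sum_{x\in G'}K(v',x)\alpha_{G'}(x)}{\sum_{x\in G'}K(v,x)\alpha_{G'}(x)},
\qquad K(v,G')\ge1-O(\tau\mu).
\end{equation}
We use this in two ways. First, the Cauchy--Schwarz inequality applied to the
denominator gives
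\begin{equation}\label{eq:indep}
f_G(v,v')\le(1+O(\tau\mu))\sum_{x,x'\in G'}K(v,x)K(v',x')f_{G'}(x',x).
\end{equation}
Second, rescale $\alpha_{G'}$ to a function $\alpha$ with values in $[1,R]$, and
extend it by $1$ outside $G'$. Then $K\alpha(v)\ge1$ and
$K\alpha(v')-K\alpha(v)\le(1-p_K(v,v'))(R-1)$. So \eqref{eq:onestep} also gives
\begin{equation}\label{eq:last}
f_G(v,v')\le(1+O(\tau\mu))\big(1+(1-p_K(v,v'))(R-1)\big).
\end{equation}

Starting from $f_H(v,v')$, apply \eqref{eq:indep} $\tau$ times and then
\eqref{eq:last}. The result is an average over two independent $K$-walks $X,X'$.
A trajectory contributes $0$ if it is stopped by entering a deleted vertex, and
$1$ if it is stopped because the walks meet. Both values are at most
$1+(1-p_K(X_\tau,X'_\tau))(R-1)$, where the walks are continued up to time $\tau$.
By Lemma \ref{lem:overlap},
\[
f_H(v,v')\le(1+O(\tau^2\mu))\big(1+(1-\bar p)(R-1)\big).
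\]
Since $T\tau\mu=o(\bar p)$, this and \eqref{eq:RR} prove \eqref{eq:contraction}.

Now start from $s\le s_*/2$ and iterate \eqref{eq:contraction} $CN\mu\tau\log N$
times, with $C$ large. The depth increases by $O(\tau L\log N)$, which is less
than $s_*/2$, and the contribution of the initial bound $2N^{3\tau}$ falls below
$1/N$. Hence $R_s-1=O(T\tau\mu/\bar p)=O(T\tau N\mu^2)$. It remains to add the
bound on $\|\varphi_H\|_\infty$.
\end{proof}

\section{Centered Gibbs Permutation Matrices}\label{sec:centered}

\subsection{Decay of centered moments}

We center with respect to $P$ and write $[g_e]=g_e-P_e$. By Theorem
\ref{thm:moments}, $P_e$ is the mean of $g_e$ up to a relative error $O(\theta)$.

\begin{theorem}\label{thm:centered}
Assume \eqref{eq:H} and fix $j\ge0$. For disjoint entries $e_1,\dots,e_k$ with
$j\le k\le\log^2N$,
\[
\big|\E\,[g_{e_1}]\cdots[g_{e_j}]\,g_{e_{j+1}}\cdots g_{e_k}\big|
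\le C_j\,\theta^{\,j}\,P_{e_1}\cdots P_{e_k}.
\]
\end{theorem}

Before the proof, we record what this gives for general monomials.

\begin{corollary}\label{cor:monomial}
Assume \eqref{eq:H} and fix $j\ge0$. Let $e_1,\dots,e_k$ be distinct entries, with
$k\le\log^2N$, and let $m_1,\dots,m_k\ge1$. Suppose that $k_1$ of the exponents
equal $1$, and that at least $j$ of the corresponding entries are disjoint from
all the other $e_i$. Then
\[
\Big|\E\prod_{i=1}^k[g_{e_i}]^{m_i}\Big|
\le C_j\,2^{k_1}\theta^{\,j}\prod_{i=1}^kP_{e_i}.
\]
\end{corollary}

\begin{proof}
As in the reduction of \cite{CN25}, we have $[g_e]^m=(-P_e)^m+c\,g_e$ with
$c=(1-P_e)^m-(-P_e)^m\in[-1,1]$. Expand all factors except the $j$ distinguished
ones. A product of distinct entries of $g$ vanishes unless they are disjoint, and
Theorem \ref{thm:centered} bounds the remaining terms. We conclude with
$\prod_i(1+\mu^{m_i-1})\le2^{k_1+1}$.
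\end{proof}

\begin{remark}
If $\mu=O(1/N)$ and $\gamma$ is bounded below, then $\theta=O(N^{-1/2}\log^4N)$. By
\eqref{eq:kummer}, the power of $N$ in Theorem \ref{thm:centered} cannot be
improved in this class when $j$ is even.
\end{remark}

\subsection{Finite differences of ratios of minors}

Consider real functions $F$ of a subset $I\subset[j]=\{1,\dots,j\}$, and let
$\xi_i(I)=\mathbf 1_{i\in I}$. Each such function has a unique expansion
\[
F=\sum_{J\subset[j]}(\Delta_JF)\prod_{i\in J}\xi_i,\qquad
\Delta_JF=\sum_{I\subset J}(-1)^{|J\setminus I|}F(I).
\]
We write $\Delta=\Delta_{[j]}$ for the top coefficient. Since $\xi_i^2=\xi_i$, the
norm
\[
\|F\|_\zeta=\sum_J\zeta^{-|J|}|\Delta_JF|
\]
is submultiplicative for every $0<\zeta\le1$. Given disjoint entries
$e_1,\dots,e_j$, let $e_I=\bigcup_{i\in I}e_i$, and call a vertex \emph{regular}
if it lies in none of them. If the entries are contained in an odd set $H$ and
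$v,v'$ are regular vertices of its long side, define
\[
\Psi_H(v,v'):\ I\longmapsto\psi_{H-e_I}(v,v').
\]
Finally, put $\eta=L\tau\mu=\tau^2N\mu^2$, so that $1/N\le\eta=o(1)$.

\begin{proposition}\label{prop:diff}
For fixed $j\ge1$ and $H$ of depth at most $2^{-j-1}s_*$,
\[
|\Delta\Psi_H(v,v')|\le C_j\,\eta^j/L=C_j\,\tau\mu\,\eta^{j-1}.
\]
\end{proposition}

\begin{proof}
We use induction on $j$. The argument deletes $O(L\log N)=o(s_*)$ further
vertices. Hence every set that occurs has depth at most $2^{-j}s_*$, and both
Proposition \ref{prop:ratio} and the induction hypothesis apply to it.

\emph{One step.} Let $v\ne v'$ and $H'=H-v-v'$. Fix a regular vertex $x_0$ on the
long side of $H'$. For $x$ on that side, define two functions $F_x,\chi_x$ of $I$.
If $x$ is regular, let $F_x=\Psi_{H'}(x,x_0)$ and $\chi_x=1$. If $x\in e_i$, let
$F_x(I)=\psi_{H'-e_{I\setminus\{i\}}}(x,x_0)$ and $\chi_x=1-\xi_i$; in this case
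$\Delta F_x=0$. Then \eqref{eq:recursion} reads
\begin{equation}\label{eq:Sigma}
\Psi_H(v,v')=\log\Sigma_{v'}-\log\Sigma_v,\qquad
\Sigma_v=\sum_{x\in H'}P(v,x)\chi_xe^{F_x}.
\end{equation}
Let $\widetilde F_x=F_x-(\Delta F_x)\xi_1\cdots\xi_j$, and define
$\widetilde\Sigma_v$ in the same way from $\widetilde F_x$. The functions
$\Sigma_v$ and $\widetilde\Sigma_v$ differ only at $I=[j]$, where only regular
vertices contribute. Differentiating along the segment between $\widetilde F$ and
$F$, we obtain
\[
\Delta\log\Sigma_v=\Delta\log\widetilde\Sigma_v+\sum_x\nu_v(x)\,\Delta F_x,
\]
where $\nu_v$ is a probability measure on the regular vertices of $H'$. All values
of $F_x$ and $\widetilde F_x$ are $O(\kappa)$, so on these vertices
\begin{equation}\label{eq:nu}
\nu_v(x)=(1+O(\kappa))P(v,x).
\end{equation}
For \emph{any} coupling $(X,X')$ of $\nu_v$ and $\nu_{v'}$, it follows that
\begin{equation}\label{eq:step}
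|\Delta\Psi_H(v,v')|\le\E|\Delta\Psi_{H'}(X,X')|
+|\Delta\log\widetilde\Sigma_v|+|\Delta\log\widetilde\Sigma_{v'}| .
\end{equation}

\emph{The error terms.} We claim that
\begin{equation}\label{eq:source}
|\Delta\log\widetilde\Sigma_v|=
\begin{cases}
O(P(v,e_1))&\text{if }j=1,\\
O(\eta^j/L^2)&\text{if }j\ge2 .
\end{cases}
\end{equation}
Let $\pi$ be the probability measure on $H'$ proportional to
$P(v,x)e^{F_x(\emptyset)}$. If $j=1$, each $\widetilde F_x$ is constant, so
$\Delta\log\widetilde\Sigma_v=\log(1-\pi(e_1))$ and the claim follows. If $j\ge2$,
put $Y_x=\widetilde F_x-F_x(\emptyset)$. The induction hypothesis gives
$\|Y_x\|_\eta=O(1/L)$. Also $\|\pi(e_i)\xi_i\|_\eta\le2\mu/\eta\le2/L$. Since
$L\to\infty$, we may expand the exponential and the logarithm in the norm
$\|\cdot\|_\eta$:
\[
\log\frac{\widetilde\Sigma_v}{\Sigma_v(\emptyset)}
=\log\sum_x\pi(x)\chi_xe^{Y_x}
=\sum_x\pi(x)Y_x-\sum_i\pi(e_i)\xi_i+O(L^{-2}).
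\]
The two sums on the right have top coefficient $0$. This proves
\eqref{eq:source}.

\emph{The coupling.} We iterate \eqref{eq:step}. This defines a process
$(H_n,X_n,X'_n)$, started at $(H,v,v')$, with $H_{n+1}=H_n-X_n-X'_n$. When
$X_n=X'_n$ the remaining term vanishes and we stop. Divide time into rounds of
$\tau+1$ steps. Use the independent coupling for the first $\tau$ steps of a round
and a maximal coupling for the last one.

At the start of a round, let $K$ be the kernel $P$ restricted to the regular
vertices still present, with its rows normalized. It is admissible. For two
independent $K$-walks, the $2\tau+2$ positions up to time $\tau$ are distinct with
probability $1-O(\tau^2\mu)$. By \eqref{eq:nu} and \eqref{eq:small}, our process
gives each such pair of trajectories at least half of its $K$-probability. The
maximal coupling that follows then succeeds with probability at least
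$p_K/2-O(\tau\mu)$, with $p_K$ evaluated at the final positions. By Lemma
\ref{lem:overlap}, each round succeeds with conditional probability at least
\[
\bar p/4-O(\tau^2\mu)\ge\bar p/8 .
\]

Let $\sigma$ be the meeting time, truncated at $CL\log N$. Then $\E\sigma=O(L)$.
For $C$ large, the walkers have met by time $\sigma$ except with probability at
most $N^{-j-1}\le\eta^j/L$. On the exceptional event we use $|\Delta\Psi|=O(1)$.

If $j\ge2$, the errors \eqref{eq:source} add up to $O(L\cdot\eta^j/L^2)$, as
required. If $j=1$, each of the first $\tau$ steps contributes $O(\mu)$. For
$n\ge\tau$, condition on the process at time $n-\tau$ and use \eqref{eq:nu}. This
gives
\[
\Prob(X_n=x,\ n<\sigma)\le\frac2N\,\Prob(n-\tau<\sigma)
\]
for every $x$, and likewise for $X'$. Since $\sum_xP(x,e_1)=2$, the total error is
$O(\tau\mu+\E\sigma/N)=O(\tau\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:centered}}

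Let $H=\V-e_{j+1}-\dots-e_k$ and $F(I)=Z(H-e_I)/Z(H)$. By \eqref{eq:minor}, the
moment equals
\[
P_{e_1}\cdots P_{e_k}\,\frac{Z(H)}{Z(\V)}\,\Delta F .
\]
We saw in Section \ref{sec:gibbs} that $Z(H)/Z(\V)=1+O(k\theta)\le2$. It is
therefore enough to show that $\|F\|_\theta=O(1)$. Write
\[
F=\prod_{i=1}^j\big(1+\xi_i(r_i-1)\big),\qquad
r_i(I)=\frac{Z(H-e_{I\cap[i-1]}-e_i)}{Z(H-e_{I\cap[i-1]})}.
\]
Let $e_i=(x_i,y_i)$. By \eqref{eq:ratio}, $1/r_i$ is a sum of the form
$\Sigma_{x_i}$ in \eqref{eq:Sigma}, for the set $H'=H-x_i$, the reference vertex
$y_i$ and the entries $e_1,\dots,e_{i-1}$. We have $\eta=O(\theta)$ and
$\tau\mu=O(\theta^2)$. Hence Propositions \ref{prop:ratio} and \ref{prop:diff}
give $\|F_x\|_\theta=O(\theta)$ for every exponent $F_x$ in this sum. Moreover,
\[
\Big\|\sum_{x\in H'}P(x_i,x)\chi_x-1\Big\|_\theta\le k\mu+j\mu/\theta=O(\theta),
\qquad \sum_{x\in H'}P(x_i,x)\|\chi_x\|_\theta=O(1).
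\]
So $\|1/r_i-1\|_\theta=O(\theta)$, and hence $\|r_i-1\|_\theta=O(\theta)$. As
$\|\xi_i\|_\theta=1/\theta$, each of the $j$ factors of $F$ has bounded norm.
\qed

\section{Asymptotic behavior of operator norms}\label{sec:norms}

\subsection{The free model}

Fix $d\ge2$. Let $P_1,\dots,P_d$ each satisfy \eqref{eq:H}, and let
$g_1,\dots,g_d$ be independent Gibbs permutations with these weights. From now on
$\mu$ and $\theta$ denote the maxima over the $d$ matrices. Thus
\[
N\mu^2\le N^{-\varepsilon},\qquad \mu\log^4N\le\theta\le N^{-\varepsilon/2}.
\]
The \emph{letters} are the generators $1,\dots,d$ of the free group $\mathbb F_d$
and their inverses, and $\bar a$ is the inverse of the letter $a$. We put
$g_{\bar a}=g_a^*$ and $P_{\bar a}=P_a^*$. For a family $(b_a)$ and a word
$w=a_1\cdots a_t$, we write $b_w=b_{a_1}\cdots b_{a_t}$. Sums over words run over
reduced words. A \emph{polynomial} is an element $p=\sum_wc_w\otimes w$ of
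$M_r(\CC)\otimes\CC[\mathbb F_d]$, and $p(v)=\sum_wc_w\otimes v_w$ for a tuple $v$
of unitaries. We denote by $g^0$ the tuple of restrictions $g_i|_{\Ho}$, and by
$\lambda$ the generators in the regular representation.

Let $Q_a=(1-P_a^*P_a)^{1/2}$ on $\Ho$. On $\ell^2(\mathbb F_d)\otimes\Ho$, define
\begin{align*}
u_a(\delta_\emptyset\otimes f)&=\delta_\emptyset\otimes P_af+\delta_a\otimes Q_af,\\
u_a(\delta_{\bar a}\otimes f)&=\delta_\emptyset\otimes Q_{\bar a}f-\delta_a\otimes P_a^*f,\\
u_a(\delta_w\otimes f)&=\delta_{aw}\otimes f\qquad(w\ne\emptyset,\bar a).
\end{align*}
The first two lines are the usual $2\times2$ unitary dilation of a contraction. So
$u_a$ is unitary, and $u_a^*=u_{\bar a}$. We identify $\Ho$ with
$\delta_\emptyset\otimes\Ho$. Along a reduced word, a component that leaves $\Ho$
never returns. Hence
\begin{equation}\label{eq:dilation}
\langle f,u_wf'\rangle=\langle f,P_wf'\rangle\qquad(f,f'\in\Ho,\ w\text{ reduced}).
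\end{equation}
We call $u$ the \emph{free dilation} of $(P_1,\dots,P_d)$. It realizes the
positive definite function $w\mapsto P_w$ of Bo\.zejko \cite{Boz89}. For uniform
permutations $P_a|_{\Ho}=0$, and $u$ is a multiple of $\lambda$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $\varepsilon>0$. For each $N$, let $P_1,\dots,P_d$ be doubly
stochastic $N\times N$ matrices satisfying \eqref{eq:H}, let $g_1,\dots,g_d$ be
independent Gibbs permutations with these weights, and let $u$ be the free
dilation. Then for every fixed polynomial $p$ with matrix coefficients,
\[
\|p(g^0)\|-\|p(u)\|\longrightarrow0\quad\text{in probability as }N\to\infty .
\]
\end{theorem}

The matrices $P_i$ need not converge in any sense. When their nontrivial singular
values are small enough, they leave no trace in the limit.

\begin{corollary}\label{cor:free}
If in addition $\|P_i|_{\Ho}\|\le(2d-1)^{-1/2}$ for all $i$, then
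$\|p(g^0)\|\to\|p(\lambda)\|$ in probability for every fixed polynomial $p$.
\end{corollary}

\begin{proof}
The operators $Q_a$ are invertible, so $\Ho$ is cyclic for $u$. The coefficients
\eqref{eq:dilation} belong to $\ell^{2+\delta}(\mathbb F_d)$ for every $\delta>0$.
A representation generated by vectors with this property is weakly contained in
the regular one \cite{CHH88}, so $\|p(u)\|\le\|p(\lambda)\|$. The reverse
inequality holds because $u$ acts as $\lambda\otimes1$ away from the root.
\end{proof}

\subsection{Sums over walks}

Let $a_1\cdots a_n$ be a word, not necessarily reduced. A \emph{walk} along it is
a sequence $\omega=(x_0,\dots,x_n)$ in $[N]$. Step $s$ crosses the oriented edge
$(x_{s-1},a_s,x_s)$, whose reverse is $(x_s,\bar a_s,x_{s-1})$. An unoriented edge
is thus an entry of one of $g_1,\dots,g_d$. We write
\[
g(s)=(g_{a_s})_{x_{s-1}x_s},\qquad P(s)=(P_{a_s})_{x_{s-1}x_s}.
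\]
A prescribed set of steps may be declared \emph{mean} steps, and the others are
\emph{ordinary}. Unless we say otherwise, all steps are ordinary.

The graph of $\omega$ has the visited points as vertices. Its edges are the
distinct edges crossed by ordinary steps, together with one additional edge for
each mean step. Its number of independent cycles is
\[
c(\omega)=\#\text{edges}-\#\text{vertices}+1 .
\]
An ordinary step is \emph{isolated} if no other ordinary step uses an entry of the
same matrix $g_i$ in the same row or column. Let $\iota(\omega)$ be the number of
isolated steps.

\begin{lemma}\label{lem:walks}
Fix $j$, and let $n\le\log^2N$. For every word, every set of mean steps and every
starting point $x_0$,
\begin{align}
\sum_{\omega:\,c(\omega)\ge j}\E\prod_{\mathrm{ord}}(g(s)+P(s))
\prod_{\mathrm{mean}}P(s)&\le C\,2^n(n^2\mu)^j,\label{eq:cycles}\\
\sum_{\omega:\,\max\{c(\omega),\iota(\omega)\}\ge j}
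\Big|\E\prod_{\mathrm{ord}}(g(s)-P(s))\Big|\prod_{\mathrm{mean}}P(s)
&\le C_j\,2^n\theta^{\,j}.\label{eq:negligible}
\end{align}
\end{lemma}

\begin{proof}
Let $S$ be a set of ordinary steps, and let $E(S)$ be the set of edges they cross.
If the edges of $E(S)$ belonging to each matrix are disjoint entries, put
\[
W_S(\omega)=\prod_{e\in E(S)}P_e\prod_{s\notin S}P(s),
\]
and put $W_S(\omega)=0$ otherwise. Consider the following random walk. At a step
$s\in S$, if an earlier step of $S$ has produced an edge that leaves the current
vertex with letter $a_s$, follow the first such edge. In all other cases, sample
the next vertex from $P_{a_s}$. The probability of $\omega$ is at least
$W_S(\omega)$. Moreover, $c(\omega)$ is at most the number of sampled steps that
land on a visited vertex, and each step does so with conditional probability at
most $n\mu$. Therefore
\begin{equation}\label{eq:WS}
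\sum_\omega W_S(\omega)\le1,\qquad
\sum_{\omega:\,c(\omega)\ge j}W_S(\omega)\le(n^2\mu)^j .
\end{equation}

By independence and Theorem \ref{thm:moments}, the summand in \eqref{eq:cycles} is
at most $C\sum_SW_S(\omega)$. This proves \eqref{eq:cycles}. Since
$n^2\mu\le\theta$, it also handles the walks with $c(\omega)\ge j$ in
\eqref{eq:negligible}. If $\iota(\omega)\ge j$, keep $j$ isolated factors centered
and expand the others. Theorem \ref{thm:centered}, applied to each $g_i$, bounds
the summand by $C_j\theta^j\sum_SW_S(\omega)$. We conclude by \eqref{eq:WS}.
\end{proof}

A walk along a reduced word is non-backtracking in its graph. Following
\cite{B20}, we call it \emph{tangle-free} if $c(\omega)\le1$. For a reduced word
$w=a_1\cdots a_t$, define the matrix
\[
[g]_w(x,y)=\sum_\omega\prod_{s=1}^t(g(s)-P(s)),
\]
where the sum runs over the tangle-free walks along $w$ from $x$ to $y$. We put
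$[g]_\emptyset=1$, and define $R_w$ by
\begin{equation}\label{eq:telescope}
g_w=[g]_w+\sum_{s=1}^t[g]_{a_1\cdots a_{s-1}}\,P_{a_s}\,g_{a_{s+1}\cdots a_t}+R_w .
\end{equation}

\begin{lemma}\label{lem:small}
For every reduced word $w$ of length $1\le t\le\log N$ and all letters $a,a'$,
\[
\E\|R_w\|+\E\big\|P_a[g]_wP_{a'}\big\|\le C\,2^tN^{-\varepsilon/16}.
\]
\end{lemma}

\begin{proof}
The contributions of a tangle-free walk to \eqref{eq:telescope} telescope, so such
a walk does not contribute to $R_w$. Any other walk contributes at most
$(t+2)\prod_s(g(s)+P(s))$ in absolute value. Bound the norm by the sum of the
absolute values of all entries. Then \eqref{eq:cycles} gives
$\E\|R_w\|\le Ct^52^tN\mu^2$, which is enough.

Next let $X=P_a[g]_wP_{a'}$, and fix an even $m\ge8/\varepsilon$. The quantity
$\Tr(XX^*)^m$ is a sum over closed walks made of $2m$ \emph{segments} along
$w^{\pm1}$, separated by pairs of mean steps. Let $k$ be the number of segments
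that are simple paths sharing no vertex with another segment. All their steps are
isolated, so $\iota(\omega)\ge k$.

Consider the connected components of the union of the segments. Suppose that the
$i$-th one contains $n_i$ segments and has $c_i$ independent cycles. The mean
steps add $4m$ edges and at most $2m$ vertices, so
$c(\omega)\ge2m-\sum_i(1-c_i)$. Apart from the $k$ components above, each
component has $n_i\ge2$ or $c_i\ge1$, and so $1-c_i\le n_i/2$. Hence
$c(\omega)\ge m-k/2$.

Every walk therefore satisfies $\max\{c(\omega),\iota(\omega)\}\ge m/2$, and
\eqref{eq:negligible} gives
\[
\E\|X\|^{2m}\le C\,2^{2mt}N\theta^{m/2}\le C\,2^{2mt}N^{-m\varepsilon/8}.
\qedhere
\]
\end{proof}

The next estimate has to be sharp at the exponential scale.

\begin{proposition}\label{prop:bulk}
Fix $r,m,C_0$ and $\rho\in[1/2,1)$. Let $b_a\in M_r(\CC)$ satisfy
\begin{equation}\label{eq:decay}
\sum_{|w|=t}\|b_w\|^2\le C_0\rho^{2t}\qquad\text{for all }t\ge0 .
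\end{equation}
Then for $1\le t\le\log N$ and every set $\mathcal W$ of reduced words of length
$t$,
\[
\E\Big\|\sum_{w\in\mathcal W}b_w\otimes[g]_w\Big\|^{2m}\le N(\log N)^C\rho^{2mt}.
\]
\end{proposition}

\begin{proof}
Put $n=2mt$ and $b^*(w)=\max\{\|b_w\|,\|b_{w^{-1}}\|\}$. The function $b^*$ is
submultiplicative. Expanding the trace, we bound the expectation by
\[
r\sum_{w_1,\dots,w_{2m}}b^*(w_1)\cdots b^*(w_{2m})
\sum_\omega\Big|\E\prod_{s=1}^n(g(s)-P(s))\Big| .
\]
Here the $w_i$ are reduced words of length $t$, and $\omega$ is a closed walk made
of $2m$ tangle-free segments along them. By \eqref{eq:negligible}, the walks with
$\max\{c(\omega),\iota(\omega)\}\ge j$ contribute at most $C_jC^nN\theta^j$. Since
$n\le2m\log N$, we can fix $j$ so large that this is at most $\rho^n$. From now on
$c(\omega)<j$ and $\iota(\omega)<j$.

The \emph{nodes} of the graph are the endpoints of the segments and the vertices
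of degree at least $3$. All other vertices have degree $2$, because the segments
do not backtrack. Since $\sum_x(\deg x-2)=2c(\omega)-2$, there are $O(1)$ nodes,
and they are joined by $O(1)$ \emph{chains}. Each segment is a succession of
complete crossings of chains.

The \emph{shape} of $\omega$ is its graph together with the walk on it, with the
letters and the names of the vertices forgotten. There are at most $(\log N)^C$
shapes. Indeed, the graph with its marked endpoints is specified by a multigraph
of bounded size and the lengths of the chains. Each segment covers one of $O(1)$
unions of chains. Finally, a connected graph with at most one cycle carries at
most two non-backtracking walks with given length and endpoints.

Fix a shape. In a chain crossed only once, every step except possibly the first
and the last is isolated. These chains therefore have total length $O(1)$, and
Corollary \ref{cor:monomial} bounds the moment by $C\prod_eP_e$, where the product
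runs over the edges of the graph. Keep only the edges of a spanning tree. As the
$P_a$ are stochastic, the sum over the names of the vertices is at most $CN$.

It remains to sum $\prod_ib^*(w_i)$ over the reduced words carried by the chains.
For each chain crossed at least twice, mark two of its crossings. The marked
crossings cut the segments into $O(1)$ pieces. Bound each unmarked piece $w$ by
$b^*(w)\le C\rho^{|w|}$. For a marked chain of length $l$, use
$\sum_{|w|=l}b^*(w)^2\le2C_0\rho^{2l}$. The other chains carry $O(1)$ possible
words. The sum is thus at most $C\rho^n$.
\end{proof}

We also need the weak convergence of $g_w$ to $P_w$.

\begin{lemma}\label{lem:weak}
For a fixed reduced word $w$ and deterministic unit vectors $f,f'\in\CC^N$,
\[
\E|\langle f,(g_w-P_w)f'\rangle|=O(\sqrt\theta).
\]
\end{lemma}

\begin{proof}
Let $t=|w|\ge1$. Expand $g_w-P_w$ as the sum over walks of $g_\omega-P_\omega$,
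where $g_\omega=\prod_sg(s)$ and $P_\omega=\prod_sP(s)$. A walk that is not simple
has $c(\omega)\ge1$. By \eqref{eq:cycles} for $w$ and $w^{-1}$, the expected
absolute contributions of these walks form a matrix with row and column sums
$O(\mu)$. They therefore contribute $O(\mu)$.

For the simple walks we compute the second moment. If $\omega,\omega'$ share no
vertex, Theorem \ref{thm:moments} gives
\[
\E(g_\omega-P_\omega)(g_{\omega'}-P_{\omega'})=O(\theta)P_\omega P_{\omega'}.
\]
These pairs contribute $O(\theta)\langle|f|,P_w|f'|\rangle^2=O(\theta)$. For the
other pairs, the expectation is $O(\prod_{e\in\omega\cup\omega'}P_e)$. Given
$\omega$, the sum of $\prod_{e\in\omega'\setminus\omega}P_e$ over the walks
$\omega'$ that meet it is $O(1)$, as one sees by growing $\omega'$ from a common
vertex. By symmetry and the inequality $2|xy|\le|x|^2+|y|^2$, these pairs
contribute at most
\[
C\sum_{x,y}|f(x)|^2P_w(x,y)|f'(y)|^2\le C\mu .\qedhere
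\]
\end{proof}

\section{Recursive reductions}\label{sec:reduction}

We now prove Theorem \ref{thm:main}. Fix a self-adjoint polynomial of degree one,
\[
A(v)=A_0\otimes1+\sum_aA_a\otimes v_a,\qquad A_0=A_0^*,\quad A_{\bar a}=A_a^* ,
\]
and write $\tp$ for the maximum of the spectrum. Since $u$ acts as
$\lambda\otimes1$ away from the root, $\tp A(u)\ge\tp A(\lambda)$. We first show
that
\begin{equation}\label{eq:pencil}
\tp A(g^0)-\tp A(u)\longrightarrow0\quad\text{in probability.}
\end{equation}

\subsection{Reduction to a non-backtracking operator}

Fix $\delta>0$, and let $z$ range over the compact interval
\[
\mathcal I=\Big[\tp A(\lambda)+\delta,\ \|A_0\|+\sum_a\|A_a\|+\delta\Big].
\]
All constants below are uniform on $\mathcal I$. Realize $A(\lambda)$ on the Cayley
tree, with the block $A_0$ at $(w,w)$ and the block $A_a$ at $(w,wa)$. Let $G$ be
the root block of $(z-A(\lambda))^{-1}$. Let $\Gamma_a$ be the $(a,a)$ block of the
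resolvent of the compression of $A(\lambda)$ to the words that begin with $a$.
These matrices are positive definite and analytic in $z$. Put $b_a=A_a\Gamma_a$.
The Schur complement formula gives
\begin{equation}\label{eq:schur}
G^{-1}=z-A_0-\sum_ab_aA_{\bar a},\qquad \Gamma_a^{-1}=G^{-1}+b_{\bar a}A_a ,
\end{equation}
and shows that the $(\emptyset,w)$ block of the resolvent is $Gb_w$.

On the spectrum of $A(\lambda)$, the function $(z-x)^{-1}$ is within $C\rho^t$ of a
polynomial of degree less than $t$, for some $\rho\in[1/2,1)$. Such a polynomial in
$A(\lambda)$ has vanishing $(\emptyset,w)$ blocks when $|w|=t$. Hence $(b_a)$
satisfies \eqref{eq:decay}.

For any family of operators $(v_a)$, define an operator on tuples $\phi=(\phi_a)$
by
\[
(B(v)\phi)_a=(b_a\otimes v_a)\sum_{a'\ne\bar a}\phi_{a'} .
\]
Let $\mathcal K$ be the space of tuples with components in $\CC^r\otimes\Ho$. It is
invariant under $B(g)$ and $B(P)$. The first part of the next lemma is a form of
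the Ihara--Bass correspondence used in \cite{BC19}.

\begin{lemma}\label{lem:NB}
Let $z\in\mathcal I$.
\begin{enumerate}
\item If $z$ is an eigenvalue of $A(g^0)$, then $B(g)$ fixes a nonzero vector of
$\mathcal K$.
\item If $z\ge\tp A(u)+\delta$, then $\|h\|\le C\|(1-B(P))h\|$ for all
$h\in\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a tuple $v$ of unitaries and a vector $f$, put
$\phi^f_a=(A_a\otimes v_a)f-b_aA_{\bar a}f$. By \eqref{eq:schur}, we have
$b_aG^{-1}=A_a-b_ab_{\bar a}A_a$, and therefore
\begin{equation}\label{eq:messages}
\phi^f_a+(b_a\otimes v_a)\phi^f_{\bar a}=(b_a\otimes v_a)G^{-1}f,\qquad
\sum_a\phi^f_a=G^{-1}f-(z-A(v))f .
\end{equation}
If $A(v)f=zf$ with $f\ne0$, these identities show that $\phi^f$ is nonzero and
fixed by $B(v)$. This proves (1).

For (2), take $v=u$. We first show that $1-B(u)$ is bounded below. Given $\phi$,
put
\[
\zeta=(1-B(u))\phi,\qquad f=G\sum_a\phi_a,\qquad \phi'=\phi-\phi^f .
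\]
By \eqref{eq:messages},
\[
\phi'_a+(b_a\otimes u_a)\phi'_{\bar a}=\zeta_a,\qquad \sum_a\phi'_a=(z-A(u))f .
\]
The first relation gives
$(1-b_ab_{\bar a})\phi'_a=\zeta_a-(b_a\otimes u_a)\zeta_{\bar a}$. The matrix
$1-b_ab_{\bar a}$ is invertible, because
$1-\Gamma_ab_{\bar a}A_a=\Gamma_aG^{-1}$ is. So $\|\phi'\|\le C\|\zeta\|$. The
second relation then gives $\|f\|\le C\|\zeta\|$, and hence
$\|\phi\|\le C\|\zeta\|$.

Now let $h\in\mathcal K$ and $h^{(t)}=B(u)^{t-1}(B(u)-B(P))h$ for $t\ge1$. By the
definition of $u$,
\[
h^{(t)}_a=\sum_{\substack{w=a_1\cdots a_t\\ a_1=a}}
\delta_w\otimes(b_w\otimes Q_{a_t})\sum_{a'\ne\bar a_t}h_{a'} .
\]
So $h^{(t)}$ is orthogonal to $\mathcal K$, and $\|h^{(t)}\|\le C\rho^t\|h\|$ by
\eqref{eq:decay}. The vector $\phi=h+\sum_{t\ge1}h^{(t)}$ satisfies
$\|\phi\|\ge\|h\|$ and $(1-B(u))\phi=(1-B(P))h$. This proves (2).
\end{proof}

\subsection{The upper bound}

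Write $B=B(g)$ and $\bar B=B(P)$. For $t\ge1$,
\[
(B^t\phi)_a=\sum_{\substack{w=a_1\cdots a_t\\ a_1=a}}
(b_w\otimes g_w)\sum_{a'\ne\bar a_t}\phi_{a'} .
\]
Let $[B]_t$ be given by the same formula with $[g]_w$ in place of $g_w$, and put
$[B]_0=1$. Let $\ell=\lfloor c\log N\rfloor$, where $c\in(0,1)$ is a small constant,
and let $R$ be given by the formula for $t=\ell$ with $R_w$ in place of $g_w$. By
\eqref{eq:telescope},
\begin{equation}\label{eq:Bdecomp}
B^\ell=[B]_\ell+\sum_{t=0}^{\ell-1}[B]_t\,\bar B\,B^{\ell-1-t}+R .
\end{equation}

Summing Lemma \ref{lem:small} over words costs a factor $C^\ell$, which is at most
$N^{\varepsilon/64}$ if $c$ is small. By Markov's inequality, with probability
$1-o(1)$,
\begin{equation}\label{eq:event1}
\|R\|+\sum_{t=1}^{\ell-1}\big\|\bar B[B]_t\bar B\big\|\le N^{-\varepsilon/32}
\qquad\text{for all }z\in\mathcal I .
\end{equation}
Choose $\alpha\in(0,\varepsilon/32]$ such that $\rho^\ell\le N^{-\alpha}$. We claim
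that with probability $1-o(1)$,
\begin{equation}\label{eq:event2}
\big\|[B]_t\big\|\le2N^{\alpha/3}\rho^t\qquad
\text{for all }t\le\ell\text{ and }z\in\mathcal I .
\end{equation}
Indeed, $\|[g]_w\|\le2^{|w|}$ by entrywise comparison with
$\prod_s(g_{a_s}+P_{a_s})$. So $[B]_t$ is Lipschitz in $z$ with constant
$C^\ell\le N$, if $c$ is small. As $\rho^\ell\ge1/N$, it is enough to obtain the
bound $N^{\alpha/3}\rho^t$ on a net of mesh $N^{-2}$. By Proposition
\ref{prop:bulk}, applied to the blocks of $[B]_t$, this fails with probability at
most $N^{3-2m\alpha/3}(\log N)^C$. For a large fixed $m$ this tends to $0$.

Assume \eqref{eq:event1} and \eqref{eq:event2}, and suppose that $A(g^0)$ has an
eigenvalue $z\ge\tp A(u)+\delta$. Then $z\in\mathcal I$. By Lemma \ref{lem:NB}(1),
there is a unit vector $\phi\in\mathcal K$ with $B\phi=\phi$. Put
$h=\bar B\phi\in\mathcal K$. By \eqref{eq:Bdecomp},
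\begin{equation}\label{eq:phi}
\phi=\sum_{t=0}^{\ell-1}[B]_t\,h+O(N^{-2\alpha/3}).
\end{equation}
Applying $\bar B$ gives
\[
(1-\bar B)h=\sum_{t=1}^{\ell-1}\bar B[B]_t\bar B\phi+O(N^{-2\alpha/3})
=O(N^{-2\alpha/3}).
\]
By Lemma \ref{lem:NB}(2), $\|h\|=O(N^{-2\alpha/3})$. Then \eqref{eq:phi} and
\eqref{eq:event2} give $\|\phi\|=O(N^{-\alpha/3})$, a contradiction. Hence
$\tp A(g^0)\le\tp A(u)+\delta$ with probability $1-o(1)$.

\subsection{The lower bound}

The spectrum of $A(u)$ above that of $A(\lambda)$ can be seen from $\Ho$, uniformly
in $N$.

\begin{lemma}\label{lem:visible}
Suppose that $\tp A(u)\ge\tp A(\lambda)+2\delta$. Then some unit vector
$f\in\CC^r\otimes\Ho$ has a spectral measure for $A(u)$ that gives mass at least
$c_\delta$ to $[\tp A(u)-\delta,\tp A(u)]$. Here $c_\delta>0$ depends only on $A$
and $\delta$.
\end{lemma}

\begin{proof}
The complement of $\Ho$ is the sum over $i$ of the spaces
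$\ell^2(W_i)\otimes\Ho$, where $W_i$ is the set of reduced words that end in
$i^{\pm1}$. The compression of $A(u)$ to this complement preserves each summand.
The set $W_i$ consists of two branches of the Cayley tree. The compression joins
their roots by one edge with label $i$, which carries the contraction $-P_i^*$.
The resulting labeled graph is again the Cayley tree.

If the contraction were a unitary, conjugating one branch by it would give a
multiple of $A(\lambda)$. A contraction on $\Ho$ is an average of two unitaries.
Hence the compression of $A(u)$ is at most $\tp A(\lambda)$.

Let $\phi$ be a unit vector in the spectral subspace of the given interval, and
let $\phi_0$ be its component in $\CC^r\otimes\Ho$. Then
\[
\delta\le\langle\phi,(A(u)-\tp A(\lambda))\phi\rangle\le C\|\phi_0\| .
\]
So $f=\phi_0/\|\phi_0\|$ satisfies $\langle f,\phi\rangle\ge\delta/C$, as required.
\end{proof}

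Let $f\in\CC^r\otimes\Ho$ be a deterministic unit vector. By Lemma \ref{lem:weak}
and \eqref{eq:dilation}, each fixed moment of its spectral measure for $A(g^0)$
differs by $o(1)$ in probability from the corresponding moment for $A(u)$. All
these measures live on a fixed compact interval, so they are asymptotically close
in the weak topology. When $\tp A(u)\ge\tp A(\lambda)+2\delta$, Lemma
\ref{lem:visible} therefore gives $\tp A(g^0)\ge\tp A(u)-2\delta$ with probability
$1-o(1)$.

For the remaining case, take $f=y\otimes f_0$, where $y$ is a basis vector of
$\CC^r$ and $f_0=2^{-1/2}(1,-1,0,\dots,0)$. We have
$\langle f_0,P_wf_0\rangle=O(\mu)$ for $w\ne\emptyset$. So the spectral measure of
$f$ for $A(g^0)$ converges to that of $y\otimes\delta_\emptyset$ for $A(\lambda)$.
The canonical trace is faithful, so the supports of these $r$ measures cover the
spectrum of $A(\lambda)$. Hence $\tp A(g^0)\ge\tp A(\lambda)-\delta$ with
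probability $1-o(1)$. Since $\delta$ is arbitrary, \eqref{eq:pencil} is proved.

\subsection{Reduction to degree one}

We use Pisier's linearization \cite{Pis96} in the following form. Let $v,v'$ be
$d$-tuples of unitaries in two unital $C^*$-algebras. Suppose that
$\|p(v)\|=\|p(v')\|$ for all $p$ of the form
$p(v)=A_0\otimes1+\sum_{i=1}^dA_i\otimes v_i$, with matrix coefficients of any
size. Then $v_i\mapsto v_i'$ extends to an isomorphism of the generated
$C^*$-algebras, and so $\|p(v)\|=\|p(v')\|$ for every polynomial.

For $p$ of this form, $\|p\|$ is the top of the spectrum of
$\big(\begin{smallmatrix}0&p\\p^*&0\end{smallmatrix}\big)$, so \eqref{eq:pencil}
proves Theorem \ref{thm:main} for $p$. Every subsequence of values of $N$
therefore has a further subsequence along which $\|p(g^0)\|-\|p(u)\|\to0$ almost
surely for all such $p$ with rational coefficients. By continuity, this then holds
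for all such $p$.

Fix an outcome with this property and any free ultrafilter on the subsequence.
Apply the linearization to the images of $g^0$ and $u$ in the corresponding
$C^*$-ultraproducts. It shows that $\|p(g^0)\|-\|p(u)\|$ tends to $0$ along the
ultrafilter, for every polynomial $p$. As the ultrafilter is arbitrary, the
convergence holds along the subsequence. This proves Theorem \ref{thm:main}. \qed

\section{Failure of strong convergence at the threshold}\label{sec:failure}

In the proof above, $N\mu^2$ controls both the error in the permanents and the
expected number of tangles. The second role is a real obstruction. Take $d=2$ and
\[
P_1=P_2=(1-\zeta)\frac JN+\zeta I,\qquad\zeta=N^{-1/2}.
\]
Then $N\mu^2\to1$ and $\gamma\to1$. Since $P_i|_{\Ho}=\zeta I$ tends to $0$, we have
$\|u_i-\lambda_i\otimes1\|\to0$. For $p(v)=v_1+v_1^*+v_2+v_2^*$, it follows that
$\|p(u)\|\to2\sqrt3$.

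On the other hand, expand the product in \eqref{eq:gibbs}. This shows that $g_i$
can be sampled by choosing a set $F_i$, fixing it pointwise, and permuting its
complement uniformly. Given its size, $F_i$ is uniform. With
$\zeta'=\zeta N/(1-\zeta)$, its size has the law
\[
\Prob(|F_i|=k)\propto\binom Nk(\zeta')^k(N-k)!\propto\frac{(\zeta')^k}{k!},
\qquad0\le k\le N .
\]
So $|F_i|/\sqrt N\to1$ in probability, and $F_1\cap F_2\ne\emptyset$ with
probability tending to $1-e^{-1}$. A common fixed point gives a common invariant
vector in $\Ho$, and then $\|p(g^0)\|=4$. Thus the factor $N^{-\varepsilon}$ in
\eqref{eq:H} cannot be replaced by $O(1)$. We do not claim that the exponent of
$\gamma$ is optimal.

\section{Random graphs from Gibbs permutations: examples}\label{sec:examples}

Our first example is the one announced in the introduction. Repeated edges are
counted with multiplicity.

\begin{corollary}\label{cor:host}
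Fix $d\ge3$ and $\varepsilon,\gamma>0$. Consider a simple $D$-regular bipartite
graph on $N+N$ vertices with $D\ge N^{1/2+\varepsilon}$, whose biadjacency matrix
has second singular value $sD$ with $s\le1-\gamma$. Let $\lambda_2$ be the second
eigenvalue of the union of $d$ independent uniform perfect matchings of this
graph. Then, in probability,
\[
\lambda_2=o(1)+
\begin{cases}
2\sqrt{d-1}&\text{if }s\le1/\sqrt{d-1},\\
(d-1)s+1/s&\text{if }s>1/\sqrt{d-1}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Let $P_1=\dots=P_d=P$ be the biadjacency matrix divided by $D$. It satisfies
\eqref{eq:H}, and $\lambda_2=\|g_1^0+\dots+g_d^0\|$. By Theorem \ref{thm:main}, we
have to compute the top of the spectrum of
\[
A(u)=\sum_{i=1}^dS_i,\qquad S_i=\begin{pmatrix}0&u_i\\u_i^*&0\end{pmatrix}.
\]
This spectrum is symmetric. Put $q=d-1$. The operator $A(\lambda)$ is a direct sum
of adjacency operators of the $d$-regular tree, so $\tp A(\lambda)=2\sqrt q$. By
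Lemma \ref{lem:visible}, it remains to examine the spectral measures of the
vectors in $\CC^2\otimes\Ho$.

Let $p_1=x$, $p_2=x^2-d$ and $p_{t+1}=xp_t-qp_{t-1}$. Since $S_i^2=1$, the operator
$p_t(A(u))$ is the sum of the products $S_{i_1}\cdots S_{i_t}$ with distinct
consecutive indices. By \eqref{eq:dilation}, its compression to $\CC^2\otimes\Ho$
is $dq^{t-1}\mathbf P^t$, where
$\mathbf P=\big(\begin{smallmatrix}0&P\\P^*&0\end{smallmatrix}\big)$. Hence the
spectral measure $\nu$ of a unit eigenvector of $\mathbf P$ with eigenvalue
$\sigma$ satisfies
\begin{equation}\label{eq:NBmoments}
\int p_t\,\mathrm d\nu=dq^{t-1}\sigma^t .
\end{equation}
Take $t$ even. On $[-2\sqrt q,2\sqrt q]$ we have $|p_t|=O(tq^{t/2})$. At the points
$x=\pm(y+q/y)$ with $y>\sqrt q$, the value $p_t(x)$ is positive, increasing in $y$,
and of exponential order $y^t$. Comparing growth rates in \eqref{eq:NBmoments}, we
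find
\[
\max\Big\{2\sqrt q,\ \max_{x\in\operatorname{supp}\nu}|x|\Big\}=y+\frac qy,
\qquad y=\max\{\sqrt q,\ q|\sigma|\}.
\]
The eigenvectors of $\mathbf P$ span $\CC^2\otimes\Ho$, and the largest value of
$|\sigma|$ is $s$.
\end{proof}

\begin{example}
Suppose that $\Prob(g)$ is proportional to $\exp\sum_xV(x,g(x))$, where $V$ is
bounded uniformly in $N$ and otherwise arbitrary. In the doubly stochastic scaling
of $e^V$, any two row factors have a bounded ratio, and so do any two column
factors. Hence $c/N\le P_{xy}\le C/N$, which gives $\gamma\ge c$, and Theorem
\ref{thm:main} applies. This covers the Mallows models with potentials
$V(x,y)=-b|x-y|/N$ and $V(x,y)=-b(x-y)^2/N^2$, for fixed $b$.
\end{example}

\begin{example}
Let $g$ be uniform among the permutations of $\mathbb Z/N\mathbb Z$ that move no
point by more than $W<N/2$. Then $P$ is circulant, $\mu=1/(2W+1)$, and its Fourier
coefficients give $\gamma\ge c(W/N)^2$. So $N\mu^2\gamma^{-4}=O(N^9/W^{10})$.
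Theorems \ref{thm:centered} and \ref{thm:main} thus apply to these band
permutations whenever $W\ge N^{9/10+\varepsilon}$.
\end{example}

\end{document}
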